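# Provable Cost of Warm-Starting in Neural Network Training: A Feature Learning Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** When new data arrive, a neural network can be retrained from scratch or *warm-started* from its current weights. Ash and Adams (2020) found that warm-starting generalizes worse, even though the data are i.i.d. and every old sample is replayed. To our knowledge, this gap has not been derived from gradient descent on a nonlinear network. We prove it, and determine its size, for two-layer convolutional networks with a degree-$q$ activation on signal-plus-noise data. Let $n_*=\mathrm{SNR}^{-q}$. Our analysis yields two conclusions. (1) Training to very small loss on half of the data, and then on all of it, moves the threshold for generalization from $n_*$ to $2n_*$ samples, even with isotropic noise. (2) Suppose data arrive in small chunks and the noise is nearly orthogonal to the signal. Then $\widetilde O(n_*)$ samples suffice from scratch, while warm-starting needs $\widetilde\Theta(n_*^{2/(4-q)})$ for $2<q<4$. Thus it squares the sample complexity of cubic networks. For $q\ge4$, it can remain at chance level after polynomially many samples on a problem that polylogarithmically many solve from scratch. Both results follow from a formula for how much signal learning each sample drives before it is memorized.

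## 1 Introduction

Deployed models are often updated as their training sets grow. The natural procedure is to add the new samples to the old ones and resume training from the previous weights. Ash and Adams (2020) showed experimentally that this *warm start* fits the training set as well as a *cold start* from random weights, but has lower test accuracy. They observed this under two protocols: training on half of the data and then on all of it, and adding data in many small chunks.

Distribution shift cannot explain the gap, since all chunks have the same law. Neither can lost data, since both runs finish by minimizing the same loss. Shin et al. (2024) proposed noise memorization as the cause. They supported this in an abstract discrete model of learning, noting that an analysis of gradient descent over many rounds is highly challenging. This leaves an open question: does gradient descent on a nonlinear network provably exhibit the warm-start gap, and how many samples does it cost?

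We answer this question using an idea of Ding, Xu and Ji (2026). They study forgetting across distinct tasks under full data replay. Their analysis accumulates the signal learned over all rounds and compares it with noise memorization, so that history matters even though no data are discarded. Warm-starting is full replay with identical tasks. We compute the accumulated signal sample by sample, and find that a sample's contribution depends on how much noise was memorized before it arrived.

Our contributions are as follows:

- For the two-halves protocol, we locate both generalization thresholds to within a factor $1+o(1)$. Between them, the two runs use the same data and initialization and both have zero training error. Their test errors tend to $0$ and $1/2$, respectively.
- For the streaming protocol, we prove upper and lower bounds on the warm-start sample complexity that match up to logarithmic factors when $2<q<4$. For $q\ge4$ we prove a superpolynomial separation. We also find the initialization scale at which the gap becomes at most polylogarithmic.
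- We control gradient descent over polynomially many rounds, in a regime where memorized noise comes to dominate the initialization.

## 2 Related Work

**Warm-Starting and Loss of Plasticity.** The gap of Ash and Adams (2020) is a basic instance of loss of plasticity (Berariu et al., 2021; Dohare et al., 2024). Growth of the weight norm has been linked to plasticity loss empirically (Lyle et al., 2024), and our mechanism is a provable form of that link. Shin et al. (2024) prove a gap for a combinatorial process that learns a feature when it is frequent enough among the samples not yet fitted. Kleinman et al. (2024) observe a related effect in matrix completion. Shin and Yun (2026) prove that depth-2 linear factorizations pre-trained on decoupled observations fail to reach low rank. Joudaki et al. (2025) identify invariant manifolds of frozen or cloned units that trap gradient descent.

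**Feature Learning Theory.** Our data model and the use of tensor power recursions descend from Allen-Zhu and Li (2020) and Jelassi and Li (2022). The symmetry argument for chance-level error also follows the latter. Cao et al. (2022) introduced the signal-noise decomposition of the weights that we use. For a closely related activation and a fixed dataset, they located the generalization threshold at $\mathrm{SNR}^{-q}$ up to logarithmic factors. Ding, Xu and Ji (2026) brought this framework to full replay, but do not compare warm and cold starts.

## 3 Preliminaries

**Problem Setup.** The learner receives $N=Mn$ i.i.d. samples in $M$ chunks of size $n$.

**Definition 1 (Data Distribution).** Fix a unit vector $\mathbf v\in\mathbb R^d$, a signal intensity $\alpha>0$, and $\nu\in[0,1]$. A sample has a uniform label $y\in\{\pm1\}$ and two patches $\mathbf x=[\mathbf x^1,\mathbf x^2]=[\alpha y\mathbf v,\boldsymbol\xi]$. The noise is independent of $y$, with
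$$\boldsymbol\xi\sim\mathcal N(0,\Sigma),\qquad \Sigma=\big(\mathbf I-(1-\nu^2)\mathbf v\mathbf v^\top\big)/d .$$

Since $\|\boldsymbol\xi\|\approx1$, the signal-to-noise ratio (SNR) is $\alpha$. The case $\nu=0$ is the standard model of Cao et al. (2022), and $\nu=1$ gives isotropic noise.

**Learner Model.** Fix a real $q>2$ and let $\sigma(z)=z|z|^{q-1}$. The network is
$$F(\mathbf W,\mathbf x)=\sum_{r\in[R]}\big[\sigma(\langle\mathbf w_r,\mathbf x^1\rangle)+\sigma(\langle\mathbf w_r,\mathbf x^2\rangle)\big],$$
with independent initial weights $\mathbf w_r^0\sim\mathcal N(0,\sigma_0^2\mathbf I)$. For $q=3$ this is the cubic network of Ding, Xu and Ji (2026).

**Warm-Start Training.** Round $m$ starts where round $m-1$ ended and runs gradient descent on all samples received:
$$\mathbf W^{t+1}=\mathbf W^t-\eta_t\nabla\sum_{i\le mn}\log\big(1+e^{-y_iF(\mathbf W^t,\mathbf x_i)}\big).$$
Write $\ell_i^t=1/(1+e^{y_iF(\mathbf W^t,\mathbf x_i)})$. The step sizes may depend on the initialization and the samples received. We require that $\eta_t\ell_i^t\le1/d$ for every received sample, and that the step sizes of each round sum to a value in $[\tau,d\tau]$. For example, one may use $\lceil d\tau\rceil$ steps of size $1/d$ per round.

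The *cold start* is a single such round on all $N$ samples, beginning at $\mathbf W^0$.

**Definition 2 (Generalization and Overfitting).** Suppose a network classifies every received sample correctly. It *generalizes* if its test error is at most $d^{-10}$. It *overfits* if its test error is $1/2+o(1)$.

## 4 Main Results

All limits are as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Set
$$p=q-2,\qquad n_*=\alpha^{-q},\qquad \kappa=\sigma_0\sqrt d,\qquad a=(\log\tau)^{1/q},\qquad K=\kappa^2/a^2 .$$
A neuron starts with squared norm about $\kappa^2$, and memorizing one sample adds about $a^2$. So $K$ is the number of memorized samples that doubles its squared norm.

**Condition 1.** We assume $R\ge\log^2d$, $\alpha\le R^{-4}$, $\tau\ge d^{q+3}$ and $\kappa\ge nR^{23}$, where $n$ is the chunk size of the warm start. Each of $N,R,1/\alpha,\kappa,a$ is at most $d^\theta$, for a sufficiently small constant $\theta=\theta(q)>0$.

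The bound on $\kappa$ is the usual lower bound on the initialization (Cao et al., 2022), imposed for one chunk only. We have not optimized the powers of $R$.

**Theorem 1.** *Suppose Condition 1 holds with $M=2$ and $a\ge\kappa\ge N^3R^{23}$. Let $\nu\in[0,1]$ be arbitrary and fix $\epsilon\in(0,1/2)$. With high probability:*

- *(Cold Start) The cold start overfits if $N\le(1-\epsilon)n_*$ and generalizes if $N\ge(1+\epsilon)n_*$.*
- *(Warm Start) The warm start overfits if $n_*\le N\le(2-\epsilon)n_*$ and generalizes if $N\ge(2+\epsilon)n_*$.*

**Training to Convergence Wastes the First Half.** After the first round, the weights consist mostly of memorized noise. To the second chunk they look like a fresh random initialization of larger scale. The first chunk is replayed but contributes almost no gradient, so the second must reveal the signal alone.

The assumption on $a$ means that the rounds drive the loss down to $e^{-\mathrm{poly}(N,R)}$. With the normalized steps $\eta_t=1/(d\sum_i\ell_i^t)$, the runs in Theorem 1 take polynomially many iterations (Appendix A.4). The next theorem needs no such assumption. Define
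$$N_{\rm warm}=\begin{cases}n_*\,(n_*/K)^{\frac{q-2}{4-q}},&2<q<4,\\ \infty,&q\ge4.\end{cases}$$

**Theorem 2.** *Suppose Condition 1 holds and $\nu\le1/(aNR)$. There is a constant $C=C(q)$ such that, with high probability:*

- *(Cold Start) The cold start generalizes if $N\ge R^Cn_*$.*
- *(Persistent Overfitting) If $n+K\le R^{-C}n_*$ and $N\le R^{-C}N_{\rm warm}$, the warm start overfits at the end of every round.*
- *(Eventual Learning) The warm start generalizes if $K\le n_*$ and $N\ge R^CN_{\rm warm}$. It also generalizes if $\min\{N,K\}\ge R^Cn_*$.*

**Warm-Starting Changes the Exponent of the Sample Complexity.** Take $\nu=0$, polylogarithmic $R$ and $n$, $\kappa=nR^{23}$, $\tau=d^{q+3}$, and constant step size $1/d$. Then $\sigma_0=\widetilde\Theta(d^{-1/2})$ is the standard scale, training takes polynomial time, and $K$ is polylogarithmic. Theorem 2 gives:

| Degree | Samples sufficient from scratch | Warm-start threshold |
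|---|---|---|
| $2<q<4$ | $\widetilde O(\alpha^{-q})$ | $\widetilde\Theta(\alpha^{-2q/(4-q)})$ |
| $q=3$ | $\widetilde O(\alpha^{-3})$ | $\widetilde\Theta(\alpha^{-6})$ |
| $q\ge4$ | $\widetilde O(\alpha^{-q})$ | larger than $d^\theta$ |

In the last row, $1/\alpha$ may be polylogarithmic in $d$.

**Larger Initialization Removes the Polynomial Gap.** Once $K\ge R^Cn_*$, warm-starting succeeds with $R^Cn_*$ samples for every $q$. The polynomial gap therefore arises when memorized noise outgrows the initialization well before $n_*$ samples have arrived. Longer rounds decrease $K$, which widens the gap for $q<4$.

**Comparison with Existing Work.** In the process of Shin et al. (2024), a warm start never learns a feature that the first chunk failed to reveal. For gradient descent on small chunks, Theorem 2 confirms this prediction when $q\ge4$, throughout our range of $N$. When $q<4$ the prediction fails, and the theorem gives the point of recovery. Shin and Yun (2026) analyze gradient dynamics, but for a linear factorization with structured observations. Our results give test error and sample complexity for a nonlinear network with random initialization and i.i.d. data.

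## 5 Warm-Starting with $M$ Rounds

We now state the main lemmas. Complete proofs are in the appendix. Let $\boldsymbol\zeta_i=y_i\boldsymbol\xi_i$. Gradient descent maintains a decomposition
$$\mathbf w_r^t=\mathbf w_r^0+g_r^t\mathbf v+\sum_ic_{ri}^t\boldsymbol\zeta_i ,$$
whose coefficients start at zero and never decrease. We use the following notation:

- Signal learning is $\Gamma_r^t=\langle\mathbf w_r^t,\mathbf v\rangle$, and noise memorization is $\Phi_{ri}^t=\langle\mathbf w_r^t,\boldsymbol\zeta_i\rangle$.
- Let $u_i^t=\eta_t\ell_i^t$ once sample $i$ has been received, and $u_i^t=0$ before. The *price* of sample $i$ is $\lambda_i^t=pq\sum_{s<t}u_i^s$, and $\Lambda^t=\sum_i\lambda_i^t$.
- The *head start* $h_i$ is $\max_r\Phi_{ri}$ at the moment sample $i$ arrives.
- Let $\delta=8nR^2/\kappa\le R^{-20}$. The *contenders* $\mathcal C_i$ are the neurons with $\Phi_{ri}\ge(1-\sqrt\delta)h_i$ at that moment. Sample $i$ is *tied* if $|\mathcal C_i|\ge2$.
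- $t_*$ is the first iteration with $\max_rg_r^t\ge d^{-1/4}$, or $\infty$ if there is none.

We write $O_*(x)$ for a quantity bounded in absolute value by $Cd^{C\theta}x$, where $C$ depends only on $q$. The event $\mathcal E$ collects standard Gaussian concentration bounds (Lemma 6).

**Lemma 1 (Signal Takeover).** *On $\mathcal E$, the network generalizes at every iteration $t\ge t_*$. This does not require the bound $\kappa\ge nR^{23}$.*

Up to cross terms, the signal takes over when $\alpha^q\Lambda$ reaches $(\max_r\Gamma_r^0)^{-p}$. It remains to find what each sample adds to $\Lambda$.

**Lemma 2 (Price of Memorization).** *On $\mathcal E$, consider a round that starts at $t_0<t_*$. Suppose $h_j\ge\sigma_0/4$ for all samples of this and earlier rounds. Let $t_1$ be the first $t\ge t_0$ at which either $t=t_*$ or every new sample $i$ has $\max_rc_{ri}^t\ge1/R$. Then $t_1$ lies within the round, and each new sample $i$ satisfies the following.*

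*(a) For all $t\le t_*$, $\lambda_i^t\le(1+O(\delta))h_i^{-p}$.*

*(b) If $t_1<t_*$, then $\lambda_i^{t_1}\ge(1-O(\delta))h_i^{-p}$, and $\lambda_i$ increases by $O(R^p)$ in all later training. Moreover, $c_{ri}=O_*(d^{-1/2})$ at all times for $r\notin\mathcal C_i$.*

*(c) If the round ends before $t_*$, then $\sum_rc_{ri}^q\ge a^q-\log d$ from then on.*

A sample with a large head start is memorized cheaply and so teaches little about the signal. Head starts grow with the norms of the neurons, which we describe next.

A *checkpoint* is the initialization or the end of a round. At a checkpoint, let $k_r$ count the received samples with $r\in\mathcal C_i$, and let $k_r'$ count those among them that are tied. The checkpoint is *regular* if:

- it precedes $t_*$, and all earlier checkpoints are regular;
- the bounds of $\mathcal E$ hold for the initialization and the received samples, and these samples have $h_i\ge\sigma_0/4$;
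- $k_r'\le R^{-5}k_r$ for every $r$.

Regularity does not depend on future samples. Given the weights at a checkpoint, let $P$ be the law of $Z=(\langle\mathbf w_r,\boldsymbol\zeta\rangle)_{r\in[R]}$ for fresh $\boldsymbol\zeta\sim\mathcal N(0,\Sigma)$. Let $s_r^2$ be the variance of $Z_r$, and let $Q$ be the product of the marginals of $P$.

**Lemma 3 (Growth of Decorrelated Neurons).** *At a regular checkpoint,*
$$\tfrac15\sigma_0^2(1+k_r/K)\le s_r^2\le5\sigma_0^2(1+k_r/K),$$
*and every event $A$ satisfies $P(A)\le2Q(A)+d^{-10}$ and $Q(A)\le2P(A)+d^{-10}$. With high probability, every checkpoint before $t_*$ is regular, and every sample arriving at such a checkpoint satisfies*
$$\sigma_0/4\le h_i\le3R\sigma_0\sqrt{1+i/K}.$$

Define the *effective sample size* $N_{\rm eff}=\sum_i(\sigma_0/h_i)^p$, summed over the samples that arrive before $t_*$.

**Lemma 4 (Effective Sample Size).** *With high probability,*
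$$N_{\rm eff}\le R^{q+1}\big(n+K+\mathbb 1[q<4]\,K^{p/2}N^{1-p/2}\big).$$

Roughly, the $i$-th sample is worth $(1+i/K)^{-p/2}$ samples of a cold start. The sum of these weights grows polynomially precisely when $q<4$, which explains the two regimes of Theorem 2.

## 6 Conclusion

We derived the warm-start generalization gap from gradient descent and measured it in samples. Memorized noise enlarges the weights, and larger weights memorize later samples before those samples can teach the signal.

Our analysis concerns homogeneous activations, a fixed second layer, and $N\le d^\theta$. The factor-two gap holds with isotropic noise, whereas we prove the polynomial gap only when the noise is nearly orthogonal to the signal. We have not analyzed remedies such as shrink-and-perturb (Ash and Adams, 2020).

# Supplementary Materials

## A Proof of Main Results

### A.1 Notations

- The margin of sample $i$ is $f_i=y_iF(\mathbf W,\mathbf x_i)=\sum_r[\sigma(\alpha\Gamma_r)+\sigma(\Phi_{ri})]$.
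- $S_0=\sum_r(\alpha g_r)^q$, and $S_i=\sum_rc_{ri}^q$ for $i\in[N]$. These never decrease.
- $b=\sqrt{2\log R}$.

We use finitely many $O_*$ bounds and choose $\theta$ last. Thus, for each fixed $c>0$ that occurs below, $O_*(d^{-c})$ is negligible compared with the powers of $\delta$, $1/R$ and $1/N$ in use. We always take $d$ sufficiently large.

### A.2 Learning dynamics of signal and noise

The gradient step gives
$$g_r^{t+1}-g_r^t=q\alpha^q|\Gamma_r^t|^{q-1}\sum_iu_i^t,\qquad c_{ri}^{t+1}-c_{ri}^t=q|\Phi_{ri}^t|^{q-1}u_i^t. \tag{1}$$
If $\Delta$ denotes the change since a given iteration, then
$$\begin{aligned}\Delta\Gamma_r&=\Delta g_r+\sum_j\Delta c_{rj}\langle\boldsymbol\zeta_j,\mathbf v\rangle,\\ \Delta\Phi_{ri}&=\|\boldsymbol\zeta_i\|^2\Delta c_{ri}+\Delta g_r\langle\mathbf v,\boldsymbol\zeta_i\rangle+\sum_{j\ne i}\Delta c_{rj}\langle\boldsymbol\zeta_j,\boldsymbol\zeta_i\rangle .\end{aligned}\tag{2}$$
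In each line, we call everything after the first term the *cross term*. Both quantities follow the recursion of Lemma 7, with $U=\alpha^q\Delta\Lambda$ for $\Gamma_r$ and $U=\|\boldsymbol\zeta_i\|^2\Delta\lambda_i$ for $\Phi_{ri}$.

**Proof of Lemma 1.** We first show by induction that, at all times,
$$S_i\le a^q+3\log d\qquad(0\le i\le N). \tag{3}$$
Since $a^q\ge3\log d$, (3) gives $c_{ri}\le2a$ and $\alpha g_r\le2a$. By (2) and $\mathcal E$, all cross terms are then $O_*(d^{-1/2})$, and
$$\Gamma_r=g_r+O_*(d^{-1/2}),\quad\Phi_{ri}=c_{ri}+O_*(d^{-1/2}),\quad f_i=S_0+S_i+O_*(d^{-1/2}). \tag{4}$$
By (1), one step increases $S_i$ by $O_*(u_i^t)=O_*(1/d)$.

Once $S_i\ge a^q+2\log d$, we have $\ell_i\le2/(d^2\tau)$. All step sizes together sum to at most $Nd\tau$, so the total further increase of $S_i$ is $O_*(1/d)$. The same argument applies to $S_0$, with $\sum_ju_j^t$ in place of $u_i^t$. This proves (3) and (4).

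Now let $t\ge t_*$. By (4),
$$\sum_r\sigma(\alpha\Gamma_r)\ge(\alpha d^{-1/4}/2)^q-O_*(d^{-q/2}).$$
On each training sample, the noise contributes at least $-O_*(d^{-q/2})$ to the margin. The same holds for a test sample with probability at least $1-2Re^{-R^2/2}$, because $\|\mathbf w_r\|=O_*(1)$. All these margins are therefore positive. ∎

The proof also shows that Lemma 7 always applies to $\Gamma_r$ and $\Phi_{ri}$ with $\beta=O_*(1/d)$ and $e=O_*(d^{-1/2})$.

### A.3 Proofs of Lemmas 2–4

**Proof of Lemma 2.** We use induction over rounds, so (c) holds for every old sample. By (4), old samples have $\ell_j\le2d/\tau$. Let $T_t=\sum_{t_0\le s<t}\eta_s$.

*Step 1: cross terms.* Suppose $t\le t_1$ and $T_t\le d^q$. Since $\tau\ge d^{q+3}$, each old coefficient $c_{rj}$ has increased by $O_*(d^{-2})$ since $t_0$.

For a new sample $j$, once $S_j\ge(q+1)\log d$ we have $\ell_j\le2d^{-q-1}$. The further increase of $S_j$ up to time $t$ is then $O_*(1/d)$. Hence $c_{rj}\le R$. Also $g_r\le1$, because $t\le t_*$. Both cross terms in (2), measured from $t_0$, are thus at most
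$$Rd^{-1/2}(nR+2)\le2nR^2d^{-1/2}=\delta\sigma_0/4. \tag{5}$$
This is at most $\delta h_i$. Lemma 7(ii), applied to the neuron attaining $h_i$, gives
$$\lambda_i^t\le(1+O(\delta))h_i^{-p}=O(d^{p/2}). \tag{6}$$

*Step 2: the time $t_1$ comes early.* If moreover $t<t_1$, some new sample $i$ has $\max_rc_{ri}<1/R$ throughout $[t_0,t]$. By (4), $\ell_i\ge1/3$ on this interval. Therefore
$$T_{t+1}\le3\lambda_i^{t+1}/(pq)=O(d^{p/2})<d^q.$$
By induction on $t$, we get $T_{t_1}\le d^q<\tau$. So $t_1$ lies within the round, and (5) and (6) hold on $[t_0,t_1]$. If $t_1=t_*$, we are done. Assume $t_1<t_*$.

*Step 3: the price.* At $t_1$, some neuron has $\Phi_{ri}\ge1/R-O_*(d^{-1/2})$. Lemma 7(ii), started at $t_1$, bounds every later increase of $\lambda_i$ by $O(R^p)$. By (4), $h_i=O_*(d^{-1/2})$, so $R^p=o(\delta h_i^{-p})$. With (6), this proves (a).

For the same neuron, apply Lemma 7(i) on $[t_0,t_1]$ with $x=(1+2\delta)h_i$. It gives $\|\boldsymbol\zeta_i\|^2\lambda_i^{t_1}\ge x^{-p}-(2R)^p$, which is the lower bound in (b).

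*Step 4: non-contenders.* For $r\notin\mathcal C_i$, apply Lemma 7(i) on $[t_0,t_1]$ with $x=(1-\sqrt\delta+2\delta)h_i$. By (6),
$$x^{-p}-U\ge(p\sqrt\delta-O(\delta))h_i^{-p}\ge\delta h_i^{-p}.$$
So $\Phi_{ri}^{t_1}\le\delta^{-1/p}h_i=O_*(d^{-1/2})$. Apply Lemma 7(i) again from $t_1$, now with $x=O_*(d^{-1/2})$ and $U=O(R^p)\le x^{-p}/2$. Then $\Phi_{ri}\le2^{1/p}x$ at all later times, and (4) completes (b).

*Step 5: fitting.* Between $t_1$ and $t_*$, (4) gives $\ell_i\ge e^{-S_i}/3$. The neuron with $c_{ri}\ge1/R$ yields $S_i^{t+1}-S_i^t\ge(2R)^{-2q}u_i^t$. Hence
$$e^{S_i^{t+1}}-e^{S_i^t}\ge(2R)^{-2q}\eta_t/3 .$$
If the round ends before $t_*$, summing gives $e^{S_i}\ge(2R)^{-2q}(\tau-d^q)/3\ge\tau/d$. This is (c). ∎

**Proof of Lemma 3.** *Step 1: covariance.* At a regular checkpoint, $g_r<d^{-1/4}$. Expanding the weights gives
$$G_{rr'}:=d\,\mathbf w_r^\top\Sigma\mathbf w_{r'}=\kappa^2\mathbb 1[r=r']+\sum_ic_{ri}c_{r'i}+O_*(d^{-1/2}). \tag{7}$$
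Every coefficient is at most $2a$. By Lemma 2, non-contenders have coefficient $O_*(d^{-1/2})$, and the sole contender of an untied sample has coefficient at least $a/2$. Hence $G_{rr}$ is within a factor $5$ of $\kappa^2+a^2k_r$. This proves the bounds on $s_r^2=G_{rr}/d$.

For $r\ne r'$,
$$|G_{rr'}|\le4a^2\min\{k_r',k_{r'}'\}+O_*(d^{-1/2})\le21R^{-5}\sqrt{G_{rr}G_{r'r'}}.$$
The correlation matrix of $Z$ is therefore within $21R^{-4}$ of the identity in operator norm. On the box $\{|Z_r|\le Rs_r\text{ for all }r\}$, the standardized vector has squared norm at most $R^3$. There the density ratio $dP/dQ$ is $e^{O(1/R)}$. The complement of the box has probability at most $2Re^{-R^2/2}\le d^{-10}$ under either law. This proves the comparison of $P$ and $Q$.

*Step 2: head starts.* Since $s_r\ge\sigma_0/\sqrt5$, we have $Q(\max_rZ_r<\sigma_0/4)\le(3/4)^R\le d^{-10}$. On the box, $h_i\le R\max_rs_r\le3R\sigma_0\sqrt{1+i/K}$. By a union bound, with high probability every sample arriving at a regular checkpoint satisfies both bounds.

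*Step 3: ties.* Let $\varphi$ and $\Psi$ be the standard Gaussian density and upper tail. Let $\mathcal C$ be the contender set of a fresh sample. Under $Q$, condition on all coordinates except $Z_r$, and put $x=(1-\sqrt\delta)\max_{r'\ne r}Z_{r'}/s_r$.

A tie involving $r$ requires $x\ge0$ and $x\le Z_r/s_r\le x/(1-\sqrt\delta)^2$. If $x>R$, this has probability at most $e^{-R^2/2}$. If $0\le x\le R$, its probability is at most
$$3\sqrt\delta R\,\varphi(x)\le3\sqrt\delta R(1+R)\Psi(x),$$
using $\varphi(x)\le(1+x)\Psi(x)$. For $x\ge0$, the event $Z_r/s_r\ge x$ implies $r\in\mathcal C$. Passing from $Q$ to $P$, we obtain
$$P(r\in\mathcal C,\ |\mathcal C|\ge2)\le O(\sqrt\delta R^2)\,P(r\in\mathcal C)+3d^{-10}. \tag{8}$$

Summing over the samples that arrive at regular checkpoints, define
$$V_r=\sum_i\frac{\mathbb 1[r\in\mathcal C_i,\ |\mathcal C_i|\ge2]}{1+|\{j<i:r\in\mathcal C_j\}|}.$$
Each denominator is determined before $\boldsymbol\zeta_i$ is drawn. With numerators $\mathbb 1[r\in\mathcal C_i]$, the sum would be at most $1+\log N$. So (8) gives
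$$\mathbb EV_r\le O(\sqrt\delta R^2)(1+\log N)+3Nd^{-10}\le R^{-7}.$$
By Markov's inequality, $V_r\le R^{-5}$ for all $r$ with probability at least $1-1/R$.

At a checkpoint whose predecessors are regular, $k_r'\le k_rV_r$, since each denominator involved is at most $k_r$. Induction over checkpoints finishes the proof. ∎

**Proof of Lemma 4.** By Lemma 3, it suffices to count samples that arrive at regular checkpoints and have $h_i\ge\sigma_0/4$.

For $k>0$, put $x_k=\sigma_0\sqrt{k/K}/(3R)$. At a regular checkpoint, let $B=\{r:k_r\ge k\}$. For $r\in B$ we have $x_k\le s_r/R$, so
$$Q\big(\max_rZ_r\le x_k\big)\le\Big(\frac{1+1/R}{2}\Big)^{|B|}\le3\,Q(Z_r<0\text{ for all }r\in B).$$
A sample with $h_i>0$ that is negative on all of $B$ has a contender outside $B$. Each neuron is a contender at most $k+n$ times in rounds that it begins with $k_r<k$. So there are at most $R(k+n)$ such samples in the entire run. By the comparison of $P$ and $Q$,
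$$\mathbb E\,|\{i:h_i\le x_k\}|\le12R(k+n)+1. \tag{9}$$

Each sample contributes at most $4^p$ to $N_{\rm eff}$. This settles the case $N\le n+K$. Otherwise, consider the levels $k=2^j(n+K)$, $j\ge0$, up to the first that is at least $N$.

By (9), samples with $h_i\le x_{n+K}$ contribute $O(R(n+K))$ in expectation. At level $k$, the expected number with $x_k<h_i\le x_{2k}$ is $O(Rk)$, and each contributes at most $(3R)^p(K/k)^{p/2}$. At the last level, the same bounds cover all samples with $h_i>x_k$, because $N\le k$.

Each level thus contributes $O(R^{p+1}K^{p/2}k^{1-p/2})$. The factor $K^{p/2}k^{1-p/2}$ is at most $K$ if $p\ge2$, and at most $2K^{p/2}N^{1-p/2}$ if $p<2$. There are $O(\log d)$ levels, so the expected total is at most $1/R$ times the claimed bound. Markov's inequality concludes the proof. ∎

Both theorems use the following criterion.

**Lemma 5.** *If a round ends at a regular checkpoint with $\max_r|\Gamma_r|=O(R^2\max_rs_r)$, then the network overfits there.*

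**Proof.** The training margins are positive by Lemma 2(c) and (4). The test margin is $A+X$, where $|A|\le u:=R(\alpha\max_r|\Gamma_r|)^q$ and $X=\sum_r\sigma(Z_r)$ is symmetric. So the test error is within $P(|X|\le u)$ of $1/2$.

Under $Q$, condition on all coordinates except the one of largest variance. The preimage under $\sigma$ of an interval of length $2u$ has length at most $2u^{1/q}$. Hence $Q(|X|\le u)\le u^{1/q}/\max_rs_r=O(\alpha R^3)=o(1)$. Lemma 3 transfers this to $P$. ∎

### A.4 Proof of Theorem 1

Since $\kappa\ge NR^{23}$, the lemmas also apply to the cold start, viewed as a run with $n=N$. We treat the two runs together, with $n$ the chunk size of the run. All statements below hold with high probability.

We have $\delta\le N^{-2}R^{-20}$. By (8) and a union bound, no sample arriving before $t_*$ is tied. Call its sole contender its *winner*. By (3) and Lemma 2, at each checkpoint before $t_*$ every received sample satisfies
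$$\big|c_{ri}-a\,\mathbb 1[r\text{ wins }i]\big|\le3a^{1-q}\log d+O_*(d^{-1/2})\le1/N. \tag{10}$$

Call a regular checkpoint *balanced at scale $s$* if $s_r=(1+o(1))s$ uniformly in $r$ and $\max_r|\Gamma_r|\le(1+o(1))sb$. Then $\sigma_0/3\le s=O_*(d^{-1/2})$. The initialization is balanced at scale $\sigma_0$.

*Step 1: the total price of a chunk.* We claim that a chunk arriving at a balanced checkpoint satisfies
$$\sum_{i\text{ new}}h_i^{-p}=(1+o(1))\,n\,(sb)^{-p}. \tag{11}$$
Write $h=\max_rZ_r$. For fixed $\epsilon'\in(0,1)$, Gaussian tail bounds give
$$Q(h>(1+\epsilon')sb)=o(1),\qquad Q(h<(1-\epsilon')sb)\le e^{-R^{\epsilon'}},\qquad Q(h<s/4)\le(3/4)^R.$$
Let $Y=(sb/\max\{h,s/4\})^p\le(4b)^p$. The first two bounds and Lemma 3 give $\mathbb E_P|Y-1|=o(1)$. The third shows that the truncation affects no sample. Markov's inequality gives (11).

*Step 2: a large first chunk teaches the signal.* Let $n\ge(1+\epsilon/2)n_*$, and suppose the first round ends before $t_*$. By Lemma 2(b) and (11),
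$$\Lambda^{t_1}\ge(1-o(1))n(\sigma_0b)^{-p}.$$
Apply Lemma 7(ii) on $[0,t_1]$ to the neuron with largest $\Gamma_r^0$, using (5). It gives $\alpha^q\Lambda^{t_1}\le(1+o(1))(\sigma_0b)^{-p}$, a contradiction. So $t_*$ occurs in the first round. Lemma 1 proves both generalization claims.

*Step 3: a small chunk does not.* Let $n\le(1-\epsilon/2)n_*$, and consider a round that starts balanced at scale $s$. On $[t_0,t_1]$, old samples add $O(NR^p)$ to $\Lambda$. By Lemma 2(a) and (11),
$$\alpha^q\Delta\Lambda\le(1-\epsilon/2+o(1))(sb)^{-p}.$$
By (5), we may take $x=(1+o(1))sb$ in Lemma 7(i), which gives $\Gamma_r^{t_1}\le(3/\epsilon)^{1/p}sb$. By (2), $g_r$ increases by at most $Rs$ on $[t_0,t_1]$. It was $O_*(d^{-1/2})$ at $t_0$ by (4), so $t_1<t_*$.

In the rest of the round, $\Delta\Lambda=O(NR^p)$. Lemma 7(i) and (4) then keep $|\Gamma_r|=O_*(d^{-1/2})$. By (1), $g_r$ increases by a further $O_*(d^{-(q-1)/2})=o(s)$. Thus the round ends before $t_*$, and $g_r$ increases by $O(Rs)$ in total.

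*Step 4: the signal at the end of that round.* Let $n_r$ be the number of new samples won by $r$. By (2) and (10),
$$\Gamma_r^{\rm end}=O(Rs)+a\sum_{i\text{ new, won by }r}\langle\boldsymbol\zeta_i,\mathbf v\rangle.$$
The winner of $i$ is determined by the Gaussian vector $(\Phi_{ri}^{t_0})_r$. Regress $\langle\boldsymbol\zeta_i,\mathbf v\rangle$ on this vector, conditionally on the past. The covariances are $\nu^2\Gamma_r^{t_0}/d=O_*(d^{-3/2})$, and the covariance matrix of the vector has least eigenvalue at least $\sigma_0^2/10$. The regression term is therefore $O_*(1/d)$. The residual is an independent centered Gaussian of variance at most $1/d$. Hence
$$\Gamma_r^{\rm end}=O(Rs)+X_r, \tag{12}$$
where, given the past and the winners, $X_r$ is a centered Gaussian of variance at most $a^2n_r/d$.

By Lemma 3, this variance is at most $5(s_r^{\rm end})^2$, and $s=O(s_r^{\rm end})$. So Lemma 5 applies, and the network overfits at the end of the round. This proves the overfitting claim for the cold start.

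*Step 5: the second round starts balanced.* Consider the warm start with $n_*\le N\le(2-\epsilon)n_*$. Steps 3 and 4 apply to its first round. At initialization, (7) shows that $P$ is within $O_*(d^{-1/2})$ of $\mathcal N(0,\sigma_0^2\mathbf I_R)$ in total variation. Each neuron thus wins each sample with probability $(1+o(1))/R$.

Since $n/R\ge R^7/2$, Chernoff's bound gives $n_r=(1+o(1))n/R$ for all $r$. Put $s'=a\sqrt{n/(Rd)}$. By (7), (10) and $\kappa\le a$, the first round ends with $s_r=(1+o(1))s'$ for all $r$. Also $R\sigma_0=o(s')$. So (12) and a Gaussian union bound give $\max_r|\Gamma_r|\le(1+o(1))s'b$.

The second round therefore starts balanced at scale $s'$. By Steps 3 and 4, it ends with an overfitting network. ∎

**Number of Iterations.** In these runs $\Lambda\le d^q$. Indeed, Lemma 2(a) bounds it by $O(Nd^{p/2})$ up to $t_*$. Lemma 7(ii), applied to the leading $\Gamma_r$, bounds its later increase by $O(n_*d^{p/4})$. A normalized step adds $pq/d$ to $\Lambda$. So if the last step of each round is shortened to make the sum equal $\tau$, there are $O(d^{q+1})$ steps.

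### A.5 Proof of Theorem 2

The assumption on $\nu$ bounds the cross term of $\Gamma_r$ by $2aN\nu Rd^{-1/2}\le2d^{-1/2}=o(\sigma_0)$ at all times. Apply Lemma 7(ii) to the largest $\Gamma_r^0$. In either run,
$$\Lambda^t\le n_*\sigma_0^{-p}\quad\text{for all }t. \tag{13}$$
For $q<4$, the definition of $N_{\rm warm}$ gives
$$K^{p/2}N^{1-p/2}=n_*(N/N_{\rm warm})^{1-p/2}. \tag{14}$$

*Cold start.* We show by induction that $c_{ri}\le\sigma_0$ for all $r,i$ up to time $t_*$. Under this hypothesis, (2) gives $|\Phi_{ri}|\le2R\sigma_0$, and every $\ell_i$ lies in $[1/3,2/3]$. Hence $\lambda_i\le2\Lambda/N$. By (1) and (13), at the next iteration
$$c_{ri}\le(2R\sigma_0)^{q-1}\lambda_i/p=O(R^{q-1}\sigma_0n_*/N)\le\sigma_0$$
when $C$ is large. This closes the induction.

The step sizes before $t_*$ therefore sum to at most $3\Lambda/(pqN)=O_*(d^{p/2})<\tau$. So $t_*$ occurs during the round, and Lemma 1 applies.

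*Persistent overfitting.* For large $C$, Lemma 4 and (14) give $N_{\rm eff}\le n_*/(4R^p)$. By Lemmas 2(a) and 3, for all $t\le t_*$,
$$\alpha^q\Lambda^t\le2\sigma_0^{-p}N_{\rm eff}/n_*\le\tfrac12(R\sigma_0)^{-p}.$$
Lemma 7(i) with $x=R\sigma_0$ gives $\Gamma_r^t\le2^{1/p}R\sigma_0$. Also $\Gamma_r^t\ge-R\sigma_0$, by (2). Hence $g_r^t=O_*(d^{-1/2})$ for all $t\le t_*$, which forces $t_*=\infty$. Every checkpoint is then regular, and Lemma 5 applies at the end of every round.

*Eventual learning.* Suppose $t_*=\infty$. Lemma 2(b) and (13) give $N_{\rm eff}\le2n_*$. On the other hand, Lemma 3 gives
$$N_{\rm eff}\ge(3R)^{-p}\sum_{i\le N}(1+i/K)^{-p/2}.$$
If $K\le n_*$ and $N\ge R^CN_{\rm warm}$, then $q<4$ and $N\ge K$. By (14), the right side is at least $(5R)^{-p}n_*R^{C(1-p/2)}$. If $\min\{N,K\}\ge R^Cn_*$, it is at least $(5R)^{-p}\lfloor R^Cn_*\rfloor$.

For large $C$, both bounds exceed $2n_*$, a contradiction. So $t_*$ occurs, and Lemma 1 applies. ∎

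## B Supplementary Lemmas

**Lemma 6.** *With high probability, the following event $\mathcal E$ holds. For all $i,j\in[N]$ and $r,r'\in[R]$,*
$$|\langle\boldsymbol\zeta_i,\boldsymbol\zeta_j\rangle-\mathbb 1[i=j]|\le Rd^{-1/2},\qquad|\langle\boldsymbol\zeta_i,\mathbf v\rangle|\le\nu Rd^{-1/2},$$
$$|\langle\mathbf w_r^0,\mathbf w_{r'}^0\rangle-\kappa^2\mathbb 1[r=r']|\le R\kappa^2d^{-1/2},\qquad|\Phi_{ri}^0|\le R\sigma_0 .$$
*Moreover, both $\max_r\Gamma_r^0$ and $\max_r|\Gamma_r^0|$ lie within $\sigma_0$ of $\sigma_0b$.*

**Proof.** Each displayed bound fails with probability $e^{-\Omega(R^2)}$, by Gaussian and Bernstein tail bounds. There are polynomially many of them. The last statement holds because the maximum of $R$ independent standard Gaussians, and of their absolute values, is $b+o(1)$ in probability. ∎

The next lemma is a version of the tensor power lemmas of Allen-Zhu and Li (2020) and Jelassi and Li (2022). It keeps the exact leading constant, which Theorem 1 needs.

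**Lemma 7.** *Let $z_t=z_0+q\sum_{s<t}u_s|z_s|^{q-1}+e_t$, where $u_s\ge0$, $|e_t|\le e$ and $qu_t|z_t|^p\le\beta<1/q$. Put $U_t=pq\sum_{s<t}u_s$.*

*(i) If $x>0$ and $x\ge\max\{z_0,0\}+2e$, then $z_t^{-p}\ge x^{-p}-U_t$ whenever $z_t>0$.*

*(ii) If $z_0>e$, then $(1-q\beta)U_t\le(z_0-e)^{-p}$.*

**Proof.** Let $y_t=z_t-e_t$, a nondecreasing sequence with $y_0=z_0$.

(i) Put $Y_t=\max\{y_t+e,x\}$, so that $z_t\le Y_t$ and $Y_0=x$. If $y_t\ge0$, then $|z_t|\le Y_t$. If $y_t<0$, then $y_{t+1}\le y_t+|z_t|\le e$, so $Y_{t+1}=x$. In both cases $Y_{t+1}\le Y_t+qu_tY_t^{q-1}$. Convexity of $y\mapsto y^{-p}$ gives $Y_{t+1}^{-p}\ge Y_t^{-p}-pqu_t$. Sum over $t$.

(ii) Put $X_t=y_t-e$, so that $0<X_t\le z_t$. Then $X_{t+1}\ge X_t(1+w)$ with $w=qu_tX_t^p\le\beta$. Since $(1+w)^{-p}\le1-pw+p(p+1)w^2/2$, we get
$$X_{t+1}^{-p}\le X_t^{-p}-(1-q\beta)pqu_t .$$
Sum over $t$ and use $X_t^{-p}>0$. ∎
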